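# Confidence Intervals for Return Forecasts from Wide Interpolating Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive forecast confidence intervals for deep ReLU networks that are trained until they fit every observed return exactly. The networks are in the infinite-width (neural tangent) regime, the number of characteristics is fixed, and expected returns and betas are smooth. Such a network is inconsistent for individual stocks, and intervals built from its residuals have length zero. We study a factor panel with Markov characteristics in which the numbers of firms $N$ and months $T$ grow at polynomially related rates. The forecast for a diversified portfolio with factor exposure is asymptotically normal. Its variance is a method-free term of order $1/T$ plus an overfitting term of exact order $1/N$, so the method-free limit holds if and only if $N/T\to\infty$. A time-clustered bootstrap with pilot residuals gives correct coverage, and we find the exponent of the number of gradient steps it needs. For i.i.d. data, plug-in estimates of weighted averages of the regression function are root-$n$ consistent and, once studentized, asymptotically normal, without debiasing or regularization.

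## 1 Introduction

A recent literature argues that return forecasts benefit from models large enough to fit their training sample exactly (Kelly et al., 2024; Didisheim et al., 2023). Little is known about the sampling error of these forecasts. Liao, Ma, Neuhierl and Schilling (2024), LMNS below, construct forecast confidence intervals (FCIs) for pooled machine learning. They find that the limit distribution is governed by factor shocks and does not depend on the learning method. Their theory requires far fewer parameters than observations, and they leave overparametrized networks as an open problem.

We answer this question for wide ReLU networks of any fixed depth, with at least two hidden layers, trained to zero error. The usual route to a limit theorem is closed here, because the fitted function does not converge to the truth. We obtain three results.

First, forecasts of diversified portfolios with factor exposure are asymptotically normal when $N$ and $T$ grow at polynomially related rates. Overfitting behaves like idiosyncratic risk. It diversifies across firms, but a longer sample does not remove it. The method-free limit therefore holds exactly when firms outnumber months by a diverging factor.

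Second, we construct valid intervals in the same setting. The two methods of LMNS collapse because all residuals are zero. Both are repaired by combining the weights of the network with the residuals of a simple pilot fit. If $N/T\to\infty$, any diverging number of bootstrap steps suffices. If $N=O(T)$, the critical number of steps is $(NT)^{1+1/d}$ up to subpolynomial factors, where $d$ is the number of characteristics.

Third, the averaging behind these results does not require a large panel. In ordinary i.i.d. regression, integrating the interpolating network against a bounded weight function gives a root-$n$ consistent estimate whose $t$-statistic is asymptotically normal. The weight function need not be smooth. Valid inference on such averages thus requires neither a consistent network nor a bias correction.

All three results concern the infinite-width limit, a fixed dimension $d\ge3$, and expected returns and betas with $(d+1)/2$ derivatives in $L^2$. Characteristics follow Markov chains with a Lipschitz transition density bounded above and below. We do not cover feature learning, a dimension that grows with the sample, or intervals for single stocks.

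### Related Literature

Limit theory for network forecasts goes back to the sieve analysis of Chen and White (1999). Recent work treats penalized kernel regression (Tuo and Zou, 2024), regularized wide networks (Huang et al., 2023), random-weight sieves (Ballarin et al., 2026) and debiased Sharpe ratios (Barendse and Cheng, 2026). Han and Xu (2023) obtain intervals for ridgeless linear regression in proportional dimension after debiasing. We know of no earlier central limit theorem for plug-in functionals of an inconsistent interpolating network.

Inconsistency in fixed dimension is due to Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023). Mallinar et al. (2022) predict bounded risk, and Barzilai and Shamir (2024) come close to proving it. We need such a bound for dependent characteristics and prove it as an auxiliary step. Nagel (2025) shows that persistent predictors can turn interpolation into a momentum strategy. Our density assumption excludes that effect asymptotically.

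The closest statistical analogue is matching, which also averages an inconsistent fit. Its bias generally prevents root-$n$ inference with several covariates (Abadie and Imbens, 2006). Otsu and Rai (2017) use an auxiliary regression to bootstrap it. The $k$-step bootstrap is due to Davidson and MacKinnon (1999) and Andrews (2002).

Our proofs study kernel quadrature weights, whose size is discussed by Karvonen et al. (2019). We borrow sampling inequalities from Narcowich et al. (2005) and the treatment of gaps in random designs from Krieg and Sonnleitner (2024). Hangelbroek et al. (2010) localize cardinal functions for special kernels on evenly spread points. We use a commutator argument that applies to deep networks and random points.

## 2 Background and Intuition

### 2.1 Pooled Machine Learning with an Interpolating Network

Excess returns follow the conditional factor model of LMNS:

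$$y_{i,t}=g(x_{i,t-1})+e_{i,t},\qquad e_{i,t}=g_\beta(x_{i,t-1})'v_t+u_{i,t}.$$

The characteristics lie in $\Omega=[0,1]^d$ and have stationary density $p$. The latent factor shocks $v_t$ have mean zero and covariance $\Sigma_f$. The idiosyncratic shocks have conditional variance $\sigma_u^2(x_{i,t-1})$. For a bounded function $w$, such as a long-short sorting rule, the target and its forecast are

$$z_{T+1|T}=\frac1N\sum_i w(x_{i,T})g(x_{i,T}),\qquad \widehat z_{T+1|T}=\frac1N\sum_i w(x_{i,T})\widehat g(x_{i,T}).$$

Put $n=NT$. For $j=(i,t)$ write $x_j=x_{i,t-1}$, $y_j=y_{i,t}$ and $t_j=t$. Let $X$ be the set of the $n$ training points.

We use the fully connected ReLU network of Li et al. (2024). It has $L\ge2$ hidden layers and output zero at initialization. In the infinite-width limit, training is kernel gradient descent (Jacot et al., 2018) with

$$K(x,x')=1+|\tilde x||\tilde x'|\sum_{r=0}^L\cos\theta_r\prod_{l=r}^{L-1}(1-\theta_l/\pi).$$

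Here $\tilde x=(x,1)$, $\theta_0$ is the angle between $\tilde x$ and $\tilde x'$, and $\pi\cos\theta_{r+1}=\sin\theta_r+(\pi-\theta_r)\cos\theta_r$.

Let $\mathbf K$ be the Gram matrix of $X$, and fix a step size $0<\gamma\le1/\max_\Omega K(x,x)$. After $k$ steps the fit is $\lambda(x)'M_ky$, where

$$\lambda(x)=\mathbf K^{-1}K(X,x),\qquad M_k=I-(I-\gamma\mathbf K/n)^k,\qquad M_\infty=I.$$

Our estimator is the fully trained network $\widehat g(x)=\lambda(x)'y$. Therefore

$$\widehat z_{T+1|T}=a'y,\qquad a=\frac1N\sum_iw(x_{i,T})\lambda(x_{i,T}).$$

### 2.2 The Challenge of Interpolation

The network reproduces every shock in its training sample. At a new point, $\widehat g-g$ is a combination of these shocks whose variance does not vanish. An expansion with a negligible remainder for each stock is therefore impossible.

Three things could spoil a portfolio forecast. Nearly coincident training points could receive large offsetting weights. A few observations could influence the fit everywhere. The weights could also favor some months, so that factor shocks fail to average out. We show that none of these effects survives in the limit. The variance that remains is $V/T+R/N$, where

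$$V=b'\Sigma_fb,\quad b=\int wg_\beta\,p,\qquad R=N\sum_ja_j^2\sigma^2(x_j),\quad \sigma^2=g_\beta'\Sigma_fg_\beta+\sigma_u^2.$$

The term $V/T$ is the variance of $b'T^{-1}\sum_tv_t$. It is the method-free factor term, corresponding to the expansion of LMNS with $\zeta^*=w$. The term $R/N$ comes from overfitting.

## 3 The Forecast Confidence Interval

Let $\widetilde g$ be a pilot fit that converges uniformly at some polynomial rate, however slow. A histogram suffices. Write $\widetilde e_{i,t}=y_{i,t}-\widetilde g(x_{i,t-1})$.

### 3.1 Method I: Analytic Standard Error

For $k\le\infty$ let $a^k=M_ka$ and

$$\widehat{\mathrm{SE}}_k^2=\sum_t\Big(\sum_ia^k_{i,t}\widetilde e_{i,t}\Big)^2,\qquad \mathrm{FCI}_k=\widehat z_{T+1|T}\pm\epsilon_\alpha\widehat{\mathrm{SE}}_k,$$

where $\epsilon_\alpha$ is the two-sided normal critical value. Method I is $\mathrm{FCI}_\infty$. LMNS take weights from a simple model and residuals from the network. Here the roles are reversed.

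### 3.2 Method II: The k-step Bootstrap

**Step 1.** Draw independent $\eta_t^*\sim\mathcal N(0,1)$ and set $y^*_{i,t}=\widehat g(x_{i,t-1})+\eta_t^*\widetilde e_{i,t}$.

**Step 2.** Starting from $\widehat g$, take $k$ gradient steps on these data and compute the forecast $\widehat z^*$.

**Step 3.** Center the interval at $\widehat z_{T+1|T}$, with half-length the $1-\alpha$ bootstrap quantile of $|\widehat z^*-\widehat z_{T+1|T}|$.

Since $\widehat z^*-\widehat z_{T+1|T}=\sum_t\eta_t^*\sum_ia^k_{i,t}\widetilde e_{i,t}$, this interval is exactly $\mathrm{FCI}_k$.

### 3.3 Theory

The assumptions are stated in Appendix A. Assumption 1 concerns the Markov characteristics, Assumption 2 the shocks and smoothness, and Assumption 3 the pilot.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $V>0$, and $n\to\infty$ with $\min(N,T)\ge n^\delta$ for some $\delta>0$. Then $R=O_P(1)$, $1/R=O_P(1)$, and*

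$$\frac{\widehat z_{T+1|T}-z_{T+1|T}}{\sqrt{V/T+R/N}}\to^d\mathcal N(0,1).$$

*Moreover, $\sqrt T(\widehat z_{T+1|T}-z_{T+1|T})\to^d\mathcal N(0,V)$ if and only if $N/T\to\infty$.*

A $k$-step bootstrap sees only part of the overfitting variance, namely $R_k=N\sum_j(a_j^k)^2\sigma^2(x_j)$.

**Theorem 2** (Coverage). *Suppose the conditions of Theorem 1 and Assumption 3 hold. Let $k\to\infty$ be nonrandom, with $k=\infty$ allowed. Then*

$$\widehat{\mathrm{SE}}_k^2=V/T+R_k/N+o_P(1/T+1/N).$$

*For any fixed $\varepsilon>0$, the coverage probability of $\mathrm{FCI}_k$ behaves as follows.*

1. *It tends to $1-\alpha$ if $k\ge n^{1+1/d+\varepsilon}$. In particular, Method I is valid.*
2. *It tends to $1-\alpha$ for every $k\to\infty$ if $N/T\to\infty$.*
3. *Its limit superior is below $1-\alpha$ if $N=O(T)$ and $k\le n^{1+1/d-\varepsilon}$.*

The last theorem needs no large cross-section. Let $\mu$ be a known nonzero signed measure on $\Omega$ with bounded density. Define

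$$\vartheta=\int g\,d\mu,\qquad\widehat\vartheta=\int\widehat g\,d\mu=\omega'y,\qquad\omega=\int\lambda\,d\mu.$$

With $d\mu=wp\,dx$, the parameter $\vartheta$ is the long-run expected return of the portfolio. It can also be the mean outcome in a target population. Taking $N=1$, $g_\beta=0$ and independent characteristics gives i.i.d. heteroskedastic regression.

**Theorem 3** (Fixed $N$). *Suppose Assumptions 1–3 hold, $N\ge1$ is fixed and $T\to\infty$. Let $\widehat s^2=\sum_t(\sum_i\omega_{i,t}\widetilde e_{i,t})^2$. Then*

$$(\widehat\vartheta-\vartheta)/\widehat s\to^d\mathcal N(0,1),$$

*and $\widehat s=O_P(n^{-1/2}\log^Cn)$ for a constant $C$. If the characteristics are i.i.d., then $\widehat s=O_P(n^{-1/2})$.*

**Finite width.** Li et al. (2024, Section 3.2) prove that, for fixed data, the network trained by gradient flow converges in probability to its kernel limit as the width grows. The convergence is uniform over $\Omega$ and over training time. By a diagonal argument, Theorems 1 and 3 and Method I also hold for fully trained finite networks whose width grows fast enough. We prove the bootstrap result only at infinite width.

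## 4 Conclusion

In the wide, fixed-dimensional regime, a network can memorize every return and still support valid inference on diversified portfolios. Its fit to noise adds a variance of order $1/N$, which determines whether the forecast has a method-free distribution. Some restriction on persistence is necessary: if $x_{i,T}=x_{i,T-1}$, any interpolant simply repeats the last realized return. Nearly frozen characteristics, growing dimension and feature learning remain open.

## A Assumptions and Technical Intuitions

### A.1 Assumptions

The dimension $d\ge3$, the depth, the number of factors and all functions in the model are fixed. Put $s=(d+1)/2$.

**Assumption 1.** The paths $(x_{i,t})_t$ are independent across $i$. Each is a stationary Markov chain on $\Omega$ with the same Lipschitz transition density $q$, and $0<c\le q\le C$.

**Assumption 2.** (i) Given all characteristics, the $v_t$ and $u_{i,t}$ are mutually independent, have mean zero, and have uniformly bounded fourth moments. The law of $v_t$ is fixed and $\Sigma_f$ is positive definite. The law of $u_{i,t}$ depends only on $x_{i,t-1}$, and $\sigma_u^2\ge c>0$.

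(ii) The function $g$ and the components of $g_\beta$ belong to the Sobolev space $H^s(\Omega)$. The function $w$ is bounded and measurable.

**Assumption 3.** The pilot is a function of the training data, and $\|\widetilde g-g\|_\infty=O_P(n^{-c})$ for some $c>0$.

A histogram with cells of side $\epsilon\asymp T^{-1/(4d)}$ satisfies Assumption 3 in both of our regimes. Its bias is $O(\epsilon^{1/2})$ by (S1) below. With probability tending to one, every cell holds at least $cn\epsilon^d$ points, so each cell mean has conditional variance at most $C/(T\epsilon^d)$. Chebyshev's inequality and a union bound give a uniform error of $O_P(T^{-1/(8d)})$.

### A.2 Technical intuitions

The weight of an observation is determined by the fit that leaves it out. This shows that close pairs of points are harmless on average (Lemma 1). A commutator estimate shows that no observation has global influence (Lemma 2), and local resampling removes the logarithms (Lemma 3). Finally, the network does not see dates. After a small fraction of dates is changed, they become independent of the training points (Lemma 4). This produces the variance formula (Lemma 5).

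## B Proofs

### B.1 Preliminaries

Constants $c,C$ do not depend on $N,T,k$. The symbol $\Lambda$ denotes a constant times a power of $\log n$. All three may change from line to line. Distances to sets use the maximum norm. We write $d\mu=wp\,dx$ throughout, which loses no generality because $p\ge c$.

Let $H$ be the reproducing kernel Hilbert space of $K$ on $\Omega$, with norm $\|\cdot\|$. On the unit sphere of $\mathbb R^{d+1}$, the deep ReLU tangent kernel has space $H^s$ (Bietti and Bach, 2021, Corollary 3; Chen and Xu, 2021). Our kernel results from restriction, a smooth change of variables, multiplication by $|\tilde x||\tilde x'|$, and addition of a constant. Hence $H=H^s(\Omega)$ with equivalent norms.

Write $|f|_{s,B}$ for the top-order seminorm on a box $B$, in Slobodeckij form when $s$ is fractional. We use four facts.

**(S1)** $|f(x)-f(x')|\le C\|f\|\,|x-x'|^{1/2}$, by the Sobolev embedding.

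**(S2)** Fix a smooth $0\le\psi\le1$ supported in $[-1/3,1/3]^d$ with $\psi(0)=1$. By scaling, $\|\psi((\cdot-x)/r)\|^2\le C/r$ for $r\le1$.

**(S3)** If the $f_l$ have disjoint supports, then $\|\sum_lf_l\|^2\le C\sum_l\|f_l\|^2$. In the fractional case, at most two terms contribute at each pair of points in the double integral. Also, $\sum_l|f|^2_{s,B_l}\le C\|f\|^2$ for boxes with bounded overlap.

Fix a large integer $J$. A set $Z$ *covers* a cube if it meets each of the cube's $J^d$ congruent subcubes.

**(S4)** Let $B\subset\Omega$ be a box with sides in $[\ell,4\ell]$. Suppose it contains a cube $Q$ of side $\ell$ covered by $Z$. Let $\chi$ be a smooth cutoff at scale $\ell$, supported at distance at least $\ell/2$ from $\Omega\setminus B$. Then

$$\ell^{-1/2}\sup_B|f|,\qquad\sup_{x\ne x'\in B}\frac{|f(x)-f(x')|}{|x-x'|^{1/2}},\qquad\|\chi f\|$$

are each at most $C(|f|_{s,B}+\ell^{-1/2}\max_{Z\cap Q}|f|)$.

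To see this, rescale to $\ell=1$. Some polynomial $P$ of degree below $s$ satisfies $\|f-P\|_{H^s(B)}\le C|f|_{s,B}$ (Dupont and Scott, 1980). For large $J$, Markov's polynomial inequality gives $\sup_Q|P|\le2\max_{Z\cap Q}|P|$. These two bounds control $\|f\|_{H^s(B)}$, and (S4) follows.

**Regular cubes.** Let $h\in[n^{-1/d},2n^{-1/d})$ be a power of two, and put $\ell_m=2^mh$. A dyadic cube $Q$ of side $\ell_m$ has level $m$. Write $Q^*=3Q\cap\Omega$. Call $Q$ *regular* for $Z$ if $Z$ covers $Q$ and $Q^*$ contains at most $C_02^{md}$ points of $Z$.

Below, $Z$ is $X$, or $X_{-j}=X\setminus\{x_j\}$, or an i.i.d. sample from $p$ of size between $n/3$ and $2n$. By Assumption 1, the number of training points in a set $B$ lies stochastically between binomials with success probabilities $c|B|$ and $\min(1,C|B|)$. For large $C_0$, Chernoff's bound gives

$$P(Q\text{ is not regular})\le Ce^{-c2^{md}}.\tag{B.1}$$

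Choose $\bar m$ with $2^{\bar md}$ a large multiple of $\log n$, and put $\bar\ell=\ell_{\bar m}$. The event $\mathcal A(Z)$ that all level-$\bar m$ cubes are regular has probability at least $1-n^{-3}$. Thus $\mathcal A=\mathcal A(X)\cap\bigcap_j\mathcal A(X_{-j})$ has probability tending to one.

Let $m(x)$ be the least level at which the cube containing $x$ is regular. Let $U_m$ be the union of the level-$m$ cubes that contain a point with $m(x)=m$. These cubes are regular, and for $m\ge1$ each has an irregular child. Therefore

$$\mathbb E|U_m|\le Ce^{-c2^{md}}.\tag{B.2}$$

Let $H_Z$ be the subspace of functions vanishing on $Z$, and let $\rho(x)=\operatorname{dist}(x,Z)$. On a regular level-$m$ cube $Q$, (S4) gives $f(x)^2\le C\rho(x)|f|^2_{s,Q^*}$ for $f\in H_Z$. Summing over the points in $Q^*$ gives

$$\int_Q\rho^{-1}1\{\rho\le r\}\le C2^{md}r^{d-1}.\tag{B.3}$$

Also $\rho\le\ell_m$ on $Q$. So for $f\in H_Z$ and any union $U$ of regular level-$m$ cubes,

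$$\int_Uf^2\le C\ell_m^{d+1}\|f\|^2,\qquad\int_Uf^2\rho^{-2}1\{\rho\le r\}\le C2^{md}r^{d-1}\|f\|^2.\tag{B.4}$$

On $\mathcal A$, (S4) also gives, for every $f\in H$,

$$\|f\|_2^2\le C\bar\ell^{d+1}\|f\|^2+C\bar\ell^d\sum_jf(x_j)^2,\qquad\|f\|_\infty^2\le C\bar\ell\|f\|^2+C\max_jf(x_j)^2.\tag{B.5}$$

Define $\mathcal I_kv=\lambda(\cdot)'M_kv$. Then $\mathcal I=\mathcal I_\infty$ is minimum-norm interpolation. When $\mathcal I_k$ is applied to a function, it acts on the vector of its values on $X$. By (B.5), on $\mathcal A$,

$$\|f-\mathcal If\|_2\le C\bar\ell^{\,s}\|f\|=o(n^{-1/2})\|f\|.\tag{B.6}$$

Finally, let $r_j=\min\{h,\operatorname{dist}(x_j,X_{-j})\}$ and $\kappa_j=h/r_j\ge1$. Given the other training points, $x_j$ has density at most $C$, by Assumption 1. Hence $P(\kappa_j>\varrho)\le C\varrho^{-d}$. Since $d\ge3$,

$$\sum_j\kappa_j^2=O_P(n),\qquad\max_j\kappa_j=O_P(n^{1/d}).\tag{B.7}$$

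### B.2 The weights of the network

**Lemma 1.** *(a) On $\mathcal A$, for every $v\in\mathbb R^n$ and $k\le\infty$,*

$$\|\mathcal I_kv\|^2\le v'\mathbf K^{-1}v\le Ch^{-1}\sum_j\kappa_jv_j^2,\qquad n\|\mathcal I_kv\|_2^2+\|\mathcal I_kv\|_\infty^2\le\Lambda\sum_j\kappa_jv_j^2.$$

*(b) $\mathbb E[1_{\mathcal A}\omega_j^2]\le\Lambda n^{-2}$, and $\mathbb E[1_{\mathcal A}\omega_j^21\{\kappa_j>\varrho\}]\le\Lambda n^{-2}\varrho^{1-d}$ for $\varrho\ge1$.*

*(c) $\int|\lambda(x)|^2dx=O_P(1)$. On $\mathcal A$, $|\lambda(x)|^2\ge c2^{-m(x)d}$, where $m(x)$ refers to $Z=X$.*

*Proof.* (a) The matrix $M_k$ is a contraction that commutes with $\mathbf K$, and $v'\mathbf K^{-1}v=\|\mathcal Iv\|^2$. The function $\sum_jv_j\psi((\cdot-x_j)/r_j)$ interpolates $v$, and its summands have disjoint supports. So (S2) and (S3) give the first claim. The second follows from (B.5), because $\mathcal I_kv$ takes the values $M_kv$ on $X$.

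(b) Let $Z=X_{-j}$, and let $\Gamma$ be the reproducing kernel of $H_Z$. By (S1) and (S2), $\Gamma(x,x)\asymp\rho(x)$. Minimality of the norm gives

$$\lambda_j=\Gamma(\cdot,x_j)/\Gamma(x_j,x_j),\qquad\omega_j=\phi_Z(x_j)/\Gamma(x_j,x_j).$$

Here $\phi_Z\in H_Z$ represents the functional $f\mapsto\int f\,d\mu$ on $H_Z$. Integrating over $x_j$ given $Z$,

$$\mathbb E[1_{\mathcal A}\omega_j^2]\le C\,\mathbb E\Big[1_{\mathcal A(Z)}\int\phi_Z^2\rho^{-2}\Big].\tag{B.8}$$

On $\mathcal A(Z)$ we have $\|\phi_Z\|^2=\int\phi_Z\,d\mu\le C\bar\ell^{\,s}\|\phi_Z\|$, so $\|\phi_Z\|^2\le C\bar\ell^{d+1}$. Now apply (B.4) at level $\bar m$ with $r=\bar\ell$. For the second claim, restrict the integral to $\rho\le h/\varrho$ and take $r=h/\varrho$.

(c) In the same way,

$$\mathbb E[1_{\mathcal A}\|\lambda_j\|_2^2]\le C\,\mathbb E\Big[1_{\mathcal A(Z)}\iint\Gamma(x,x')^2\rho(x')^{-2}dx\,dx'\Big].$$

Note that $\|\Gamma(\cdot,x)\|^2\le C\rho(x)$. Where $m(x)\le m(x')=m$, integrate first in $x$ by (B.4), and then in $x'$ by (B.3). The contribution is at most

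$$C\ell_m^{d+1}\int_{U_m}\rho^{-1}\le C2^{md}\ell_m^d|U_m|.$$

Where $m(x')<m(x)=m$, integrate first in $x'$ by (B.4). This gives at most $C2^{md}\ell_m^{d-1}\int_{U_m}\rho$, which obeys the same bound. By (B.2), the sum over $m$ has expectation at most $Ch^d$. Summing over $j$ proves the first claim.

For the lower bound, put $m=m(x)$ and $f=\psi((\cdot-x)/\ell_m)$. Then $f-\mathcal If$ vanishes on $X$ and has norm at most $C\ell_m^{-1/2}$. Since $\operatorname{dist}(x,X)\le\ell_m/J$, (S1) gives $|1-\mathcal If(x)|\le CJ^{-1/2}\le1/2$. Thus $\sum_j\lambda_j(x)f(x_j)\ge1/2$. At most $C_02^{md}$ terms are nonzero, so Cauchy–Schwarz finishes the proof. ∎

**Lemma 2.** $\max_j\omega_j^2=o_P(1/n)$.

*Proof. Step 1: mapping properties.* The map $\theta_r\mapsto\theta_{r+1}$ is smooth on $[0,\pi)$, including one-sidedly at zero. Indeed, $1-\cos\theta_{r+1}$ is analytic in $\theta_r$ and equals $\theta_r^2(1/2+O(\theta_r))$. Hence $K$ is a smooth function of $(x,x',\theta_0)$.

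The function $\theta_0^2$ is smooth and vanishes nondegenerately on the diagonal. Therefore, locally uniformly on $\mathbb R^d$,

$$|\partial_x^\beta\partial_z^\alpha\{K(x,x+z)-K(x,x)\}|\le C_{\alpha\beta}|z|^{1-|\alpha|}.$$

Insert smooth cutoffs and decompose dyadically in $z$. The piece at $|z|\asymp2^{-l}$ has Fourier transform $O(2^{-l(d+1)}(1+2^{-l}|\xi|)^{-M})$ for every $M$. Each $\xi$-derivative gains a factor $2^{-l}$. Summing over $l$ shows that $K$ is the kernel of a pseudodifferential operator of order $-(d+1)=-2s$. Likewise, for each coordinate $r$, the kernel $(x_r-x'_r)K(x,x')$ gives an operator $K_r$ of order $-2s-1$. An operator of order $-\nu$ maps $H^t(\mathbb R^d)$ boundedly into $H^{t+\nu}(\mathbb R^d)$ (Stein, 1993, Chapter VI).

Identify $H^t(\Omega)^*$ with the elements of $H^{-t}(\mathbb R^d)$ supported in $\Omega$. Then $K:H^t(\Omega)^*\to H^{2s-t}(\Omega)$ is bounded for $|t-s|\le1$. At $t=s$ it is the Riesz isomorphism of $H$. Both families are complex interpolation scales (Triebel, 2002). Šneĭberg's (1974) theorem states that an operator bounded between two such scales, and invertible at an interior index, is invertible at all nearby indices. So for some $\epsilon\in(0,1)$ and all measures $\nu$ on $\Omega$,

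$$\|K_r\nu\|\le C\|\nu\|_{H^{-s-1}}\le C\|\nu\|_{H^{-s-\epsilon}}\le C\|K\nu\|_{H^{s-\epsilon}(\Omega)}.\tag{B.9}$$

*Step 2: localization.* Write $\lambda_j=K\nu$, where $\nu$ is a measure on $X$. Let $\pi_r(x)=(x-x_j)_r$. The function $\pi_r\lambda_j$ vanishes on all of $X$, so it is orthogonal in $H$ to $K(\pi_r\nu)$. Their difference is $K_r\nu$. By (B.9), the Sobolev interpolation inequality and Lemma 1(a), on $\mathcal A$,

$$\|\pi_r\lambda_j\|^2\le\|K_r\nu\|^2\le C\|\lambda_j\|_2^{2\epsilon/s}\|\lambda_j\|^{2-2\epsilon/s}\le\Lambda h^{2\epsilon-1}\kappa_j.$$

Now (B.5) gives $\|\pi_r\lambda_j\|_2^2\le\Lambda h^{d+2\epsilon}\kappa_j$. Since $d\ge3$, the function $|x-x_j|^{-1}$ is square integrable. By Cauchy–Schwarz,

$$\omega_j^2\le C\|\lambda_j\|_1^2\le\Lambda h^{d+2\epsilon}\kappa_j.$$

Indices with $\kappa_j\le h^{-\epsilon}$ therefore have $\omega_j^2\le\Lambda h^\epsilon/n$. By Lemma 1(b), the sum of $\omega_j^2$ over all other indices is $O_P(\Lambda h^{\epsilon(d-1)}/n)$. ∎

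**Lemma 3.** *If the $x_j$ are i.i.d., then $|\omega|^2=O_P(1/n)$.*

*Proof.* We show that the right side of (B.8) is $O(h^{2d})$.

*Step 1: total energy.* Let $Z$ be i.i.d., of size between $n/3$ and $2n$. On $\mathcal A(Z)$, (B.4) gives

$$\|\phi_Z\|^2=\int\phi_Z\,d\mu\le C\sum_m|U_m|^{1/2}\ell_m^s\|\phi_Z\|.$$

Off that event, $\|\phi_Z\|\le C$. By (B.2) and Minkowski's inequality,

$$\mathbb E\|\phi_Z\|^2\le Ch^{d+1}.\tag{B.10}$$

For a box $B$, define the local energy

$$\mathcal E_Z(B)=|\phi_Z|^2_{s,B}+\sup\{\langle\phi_Z,f\rangle^2:\|f\|\le1,\ \operatorname{supp}f\subset B\}.$$

By (S3) and duality, its sum over disjoint boxes is at most $C\|\phi_Z\|^2$. Let $B_m=B_m(x)=\Omega\cap(x+[-\ell_m,\ell_m]^d)$. Averaging over shifted lattices of centers gives

$$\int\mathcal E_Z(B_{m+1}(x))\,dx\le C\ell_m^d\|\phi_Z\|^2.\tag{B.11}$$

*Step 2: changing the sample near $x$.* For $m\le\bar m+C$ and large $n$, choose a cube $Q_m\subset B_{m+1}$ of side $\ell_m$ whose interior misses $B_m$. Let $Z$ be any finite set such that $Z^0=Z\setminus B_m$ covers $Q_m$. We claim that

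$$\phi_Z(x)^2\le C\rho(x)|\phi_{Z^0}|^2_{s,B_{m+1}},\qquad|\phi_{Z^0}|^2_{s,B_{m+1}}\le C\mathcal E_Z(B_{m+1})+C\ell_m^{2d+1}.\tag{B.12}$$

Let $\chi$ be a cutoff as in (S4) for $B_{m+1}$, equal to one on $B_m$. Put $f=\phi_{Z^0}-\phi_Z$. Then $f\in H_{Z^0}$ and $f\perp H_Z$, so $f$ is the minimum-norm function that agrees with $\phi_{Z^0}$ on $Z$. Another such function is $\chi\phi_{Z^0}$. Thus $\|f\|\le C|\phi_{Z^0}|_{s,B_{m+1}}$ by (S4). Applying (S4) to $\phi_Z=\phi_{Z^0}-f$ proves the first inequality.

Next, $(1-\chi)f\in H_Z$ and $\chi f\in H_{Z^0}$. Hence

$$\|f\|^2=\langle f,\chi f\rangle=\int\chi f\,d\mu-\langle\phi_Z,\chi f\rangle\le C\big(\ell_m^{d+1/2}+\mathcal E_Z(B_{m+1})^{1/2}\big)\|f\|,$$

where the last step uses (S4) again. This proves the second inequality.

*Step 3: resampling.* Let $F_{x,m}(l)$ be the expectation of

$$1\{Z^0\text{ covers }Q_m\}\,|\phi_{Z^0}|^2_{s,B_{m+1}}$$

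when $Z^0$ consists of $l\in[n/3,n]$ independent draws from $p$ conditioned to lie outside $B_m$.

Generate $Z^0$ by sampling from $p$ until the $l$-th outside point appears. The number of inside draws is independent of $Z^0$. It is at most $C2^{md}$ with probability at least $1/2$. Let $Z_{l'}$ denote the first $l'$ draws. By (B.12),

$$F_{x,m}(l)\le C\sum_{l'=l}^{l+C2^{md}}\mathbb E\,\mathcal E_{Z_{l'}}(B_{m+1})+C\ell_m^{2d+1}.$$

With (B.10) and (B.11), this yields

$$\int F_{x,m}(l)\,dx\le C2^{Cm}h^{2d+1}.\tag{B.13}$$

Now take $Z=X_{-j}$. On $\mathcal A(Z)$, the least $m$ for which $Z$ covers $Q_m$ is at most $\bar m+C$. For that $m$, the number $\nu$ of points in $B_m$ is $O(\log n)$. Put

$$G=1\{m=0\text{ or }Z\text{ does not cover }Q_{m-1}\}\max\{\ell_m^{-1},\operatorname{dist}(x,Z\cap B_m)^{-1}\}.$$

The variable $G$ depends only on the points inside $B_m$. Given $\nu$, these are independent of the outside points.

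The maximum in $G$ has second moment at most $Ch^{-2}$, because $d\ge3$. The indicator has mean at most $Ce^{-c2^{md}}$. Also $P(\nu\ge l)\le C2^{8md}(1+l)^{-8}$. Hölder's inequality gives

$$\mathbb E[G1\{\nu=l\}]\le Ch^{-1}e^{-c2^{md}}(1+l)^{-2}.$$

By the first part of (B.12) and by (B.13), the right side of (B.8) is at most

$$C\sum_m\sum_{l\le n/2}h^{-1}e^{-c2^{md}}(1+l)^{-2}\int F_{x,m}(n-1-l)\,dx\le Ch^{2d}.\qquad∎$$

### B.3 Proof of Theorem 3

Condition on all characteristics. The sums $S_t=\sum_i\omega_{i,t}e_{i,t}$ are independent and centered. Write $\sigma_t^2$ for their variances and $s_n^2=\sum_t\sigma_t^2$. Assumption 2 gives $\mathbb ES_t^4\le C\sigma_t^4$. Because $N$ is fixed, $\sigma_t^2\asymp\sum_i\omega_{i,t}^2$.

Choose $f\in H$ with $\int f\,d\mu\ne0$. By (B.6), $\sum_j\omega_jf(x_j)$ converges in probability to this integral. So $|\omega|^2\ge c/n$ with probability tending to one. Lemma 2 now gives $\max_t\sigma_t^2/s_n^2=o_P(1)$.

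Lyapunov's theorem yields $\sum_tS_t/s_n\to^d\mathcal N(0,1)$, and Chebyshev's inequality yields $\sum_tS_t^2/s_n^2\to^P1$. The bias $\int(\mathcal Ig-g)\,d\mu$ is $o_P(s_n)$ by (B.6). Replacing $e$ by $\widetilde e$ changes the vector $(S_t)$ by at most $\sqrt N\|\widetilde g-g\|_\infty|\omega|=o_P(s_n)$ in Euclidean norm. This proves the limit theorem. The rates follow from $s_n\asymp|\omega|$, Lemma 1(b) and Lemma 3. ∎

### B.4 The large panel

From now on, the conditions of Theorem 1 hold. Put $\tau=1/T+1/N$, so that $n^{-1/2}\le\tau\le2n^{-\delta}$.

**Lemma 4.** *On an enlarged probability space there are labels $t_j^*\in\{1,\dots,T\}$ and $\sigma$-fields $\mathcal F,\mathcal G$ with the following properties.*

*(a) The training data and the labels are $\mathcal F$-measurable. Given $\mathcal F$, the $x_{i,T}$ are independent with densities at most $C$. The average $\bar q$ of these densities satisfies $\mathbb E\|\bar q-p\|_2^2\le C/N$.*

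*(b) The unordered set $X$ and the points $x_{i,T}$ are $\mathcal G$-measurable. Given $\mathcal G$, the labels attached to the points of $X$ are i.i.d. uniform.*

*(c) With probability tending to one, every set $D_t=\{j:t_j=t\}\,\triangle\,\{j:t_j^*=t\}$ has at most $Nn^{-c}$ elements.*

*Proof.* We adapt the splitting idea of Nummelin (1978). Extend each chain back to $x_{i,-1}$. Partition $\Omega$ into cubic cells of side $\epsilon\asymp N^{-1/(2d+2)}$. On each pair of cells, let $\underline q$ be $1-\epsilon$ times the infimum of $q$. Then $c\epsilon\le q-\underline q\le C\epsilon$.

Given the paths, mark each transition independently with probability $\underline q/q$. Call a training index *free* if the transitions into and out of it are both marked. The joint density of paths and marks has a factor $\underline q$ for each marked transition and $q-\underline q$ for each unmarked one. It therefore does not depend on where a free point lies within its cell.

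Let $\mathcal G$ record the marks, the cells of all points, the positions of all non-free points including the $x_{i,T}$, and the unordered set of free points in each cell. Given $\mathcal G$, the free points of a cell are matched to its free indices by a uniform random bijection, independently across cells.

Let $n_{At}$ count the free indices of month $t$ in cell $A$, and put $n_A=\sum_tn_{At}$. Draw $(n^*_{At})_t$ from the multinomial law with $n_A$ trials and equal probabilities. Relabel as few free indices as possible to obtain these counts, without using positions within cells. Since the bijection is uniform, the labels induced on the free points are i.i.d. uniform. Give each non-free index a fresh uniform label. This proves (b).

Let $\mathcal F$ record the training data, the $x_{i,-1}$, the marks and the auxiliary draws. Given $\mathcal F$, the density of $x_{i,T}$ is proportional to $\underline q(x_{i,T-1},\cdot)$ or to $(q-\underline q)(x_{i,T-1},\cdot)$, according to the last mark. Both normalized densities are bounded. They are i.i.d. across firms with mean $p$, which proves (a).

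By stationarity, $n_{At}$ is binomial with $N$ trials and a mean that does not depend on $t$. Bernstein's inequality gives $|n_{At}-n^*_{At}|\le C\sqrt{N\log n}$ for all $A,t$, with probability tending to one. An index is non-free with probability at most $C\epsilon$. So at most $C\epsilon N+C\sqrt{N\log n}$ non-free indices carry any given old or new label. Hence

$$|D_t|\le C\big(\epsilon N+\epsilon^{-d}\sqrt{N\log n}\big)\le CN\epsilon\sqrt{\log n}.\qquad∎$$

For $k\le\infty$, let $S_{t,k}=\sum_ia^k_{i,t}e_{i,t}$. Let $\sigma_{t,k}^2$ be its variance given all characteristics.

**Lemma 5.** *Let $k\to\infty$, with $k=\infty$ allowed. Then $R_k=O_P(1)$ and*

$$\sum_t\sigma_{t,k}^2=V/T+R_k/N+o_P(\tau),\qquad\max_t\sigma_{t,k}^2=o_P(\tau).$$

*Under Assumption 3, $\widehat{\mathrm{SE}}_k^2=\sum_t\sigma_{t,k}^2+o_P(\tau)$.*

*Proof. Step 1: size of the weights.* Write $a^k=\bar a+\xi$, where $\bar a=\mathbb E[a^k|\mathcal F]$. Then

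$$\bar a=M_k\omega+\int wM_k\lambda\,(\bar q-p).$$

By Lemma 1(a) and (B.7), the squared norm of $\mathcal I_k:\ell^2\to L^2$ is $O_P(\Lambda n^{1/d-1})$. With Lemmas 1(b) and 4(a), this gives

$$|\bar a|^2=O_P(\Lambda/n+\Lambda n^{1/d-1}/N)=O_P(\Lambda\tau/N)=o_P(1/N).\tag{B.14}$$

For any $\mathcal F$-measurable vector $v$, on $\mathcal A$,

$$\mathbb E[(\xi'v)^2|\mathcal F]\le\frac CN\|\mathcal I_kv\|_2^2\le\frac{\Lambda}{Nn}\sum_j\kappa_jv_j^2.\tag{B.15}$$

Summing the first inequality over coordinate vectors and using Lemma 1(c) gives $|\xi|^2=O_P(1/N)$. Thus $R_k=O_P(1)$. Rosenthal's inequality and Lemma 1(a) give

$$\mathbb E[\xi_j^4|\mathcal F]\le\Lambda\kappa_j^2(N^{-2}n^{-2}+N^{-3}n^{-1}).$$

By (B.7) and (B.14), $\sum_j(a_j^k)^4=o_P(N^{-2})$.

For $f\in H$, the function $f-\mathcal I_kf$ has norm at most $\|f\|$. Its mean square on $X$ is at most $\|f\|^2/(2\gamma k)$, because $(1-x)^{2k}\le1/(2kx)$ on $(0,1]$. It is uniformly Hölder by (S1), and each fixed ball contains a positive fraction of $X$. Hence it tends to zero uniformly, in probability. Applying this to the components of $g_\beta$ gives $\sum_ja_j^kg_\beta(x_j)\to^Pb$.

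*Step 2: small sets of indices.* Let $E_1,\dots,E_T$ be $\mathcal F$-measurable sets of size at most $\epsilon N$, where $\epsilon\le1$. Suppose each index lies in at most two of them. Let $v^{(t)}$ be $\mathcal F$-measurable, supported on $E_t$, with uniformly bounded entries. Then

$$\sum_t\Big\{(a^{k\prime}v^{(t)})^2+\sum_{j\in E_t}(a_j^k)^2\Big\}=O_P\big(\Lambda\tau(\epsilon^{1/2}+1/N)\big).\tag{B.16}$$

Indeed, the contribution of $\bar a$ is at most $C(\epsilon N+1)|\bar a|^2$ by Cauchy–Schwarz. For $\xi$, use (B.15) together with $\sum_t\sum_{j\in E_t}\kappa_j=O_P(\epsilon^{1/2}n)$, which follows from (B.7).

*Step 3: random labels.* Attach orthonormal vectors $\iota_j$ to the points of $X$, and put

$$\zeta_j=a_j^k\big(\Sigma_f^{1/2}g_\beta(x_j),\ \sigma_u(x_j)\iota_j\big).$$

Then $\sigma_{t,k}=|\sum_{t_j=t}\zeta_j|$. Also $\sum_j|\zeta_j|^2=R_k/N$ and $|\sum_j\zeta_j|^2\to^PV$.

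Let $\sigma_t^*=|\sum_{t_j^*=t}\zeta_j|$. Lemma 4(c) and (B.16), applied with $E_t=D_t$, give $\sum_t(\sigma_{t,k}-\sigma_t^*)^2=o_P(\tau)$.

Given $\mathcal G$, the vectors attached to the points are fixed. The indicators $1\{t_j^*=t_l^*\}$, for distinct unordered pairs, are pairwise independent. So $\sum_t\sigma_t^{*2}$ has conditional mean

$$(1-1/T)R_k/N+\Big|\sum_j\zeta_j\Big|^2\Big/T$$

and conditional variance at most $2R_k^2/(N^2T)$. This proves the expansion.

Moreover,

$$\sum_t\mathbb E\Big[\Big|\sum_j\zeta_j\big(1\{t_j^*=t\}-1/T\big)\Big|^4\,\Big|\,\mathcal G\Big]\le\frac{CR_k^2}{N^2T}+C\sum_j|\zeta_j|^4=o_P(N^{-2}).$$

Hence $\max_t\sigma_t^{*2}=O_P(T^{-2})+o_P(1/N)=o_P(\tau)$. The same bound follows for $\max_t\sigma_{t,k}^2$.

*Step 4: the standard error.* Given the characteristics, the $S_{t,k}$ are independent, and their fourth moments are at most $C\sigma_{t,k}^4$. By Step 3 and Chebyshev's inequality, $\sum_tS_{t,k}^2=\sum_t\sigma_{t,k}^2+o_P(\tau)$.

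Apply (B.16) with $\epsilon=1$, the calendar months as the sets $E_t$, and entries $(\widetilde g-g)(x_j)/\|\widetilde g-g\|_\infty$. Replacing $e$ by $\widetilde e$ then changes $(S_{t,k})_t$ by a vector of squared norm $O_P(\Lambda\tau n^{-c})=o_P(\tau)$. ∎

### B.5 Proof of Theorem 1

Take $k=\infty$. We first show that $1/R=O_P(1)$. Write $\xi=N^{-1}\sum_iW_i$, where $W_i$ is $w(x_{i,T})\lambda(x_{i,T})$ minus its conditional mean given $\mathcal F$.

The operator bound in Step 1 of Lemma 5 shows that these conditional means are $o_P(1)$ uniformly in $i$. It also shows that the conditional covariance matrices of the $W_i$ have operator norms $o_P(1)$. Their traces are $O_P(1)$ by Lemma 1(c). By conditional independence, $N^{-1}\sum_{i\ne i'}W_i'W_{i'}=o_P(1)$. With (B.14),

$$N|a|^2=\frac1N\sum_iw(x_{i,T})^2|\lambda(x_{i,T})|^2+o_P(1).$$

Since $V>0$, there is a $c>0$ such that $|w(x_{i,T})|\ge c$ for a positive limiting fraction of firms. By (B.1), the expected fraction of firms with $m(x_{i,T})>m$ is at most $Ce^{-c2^{md}}$. Taking $m$ large and using Lemma 1(c) shows that $N|a|^2$ is bounded away from zero in probability. Since $R\asymp N|a|^2$, we get $1/R=O_P(1)$.

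Put $s_n^2=V/T+R/N$. Then $\tau/s_n^2=O_P(1)$. The forecast error is

$$\sum_tS_{t,\infty}+\frac1N\sum_iw(x_{i,T})(\mathcal Ig-g)(x_{i,T}).$$

The second term is $o_P(n^{-1/2})$ by (B.6) and Lemma 4(a). By Lemma 5 and the Berry–Esseen theorem, the conditional law of the error divided by $s_n$ converges to $\mathcal N(0,1)$. The convergence is in Kolmogorov distance, in probability, given all characteristics.

If $N/T\to\infty$, then $Ts_n^2\to^PV$, and the method-free limit follows. Otherwise $T/N\ge c$ along a subsequence. Along it,

$$P\big(\sqrt T|\widehat z_{T+1|T}-z_{T+1|T}|\le\sqrt V\big)=\mathbb E\Big[2\Phi\Big(\sqrt{V/(V+RT/N)}\Big)-1\Big]+o(1).$$

Because $1/R=O_P(1)$, this stays below $2\Phi(1)-1$ by a fixed amount. The limit is therefore not $\mathcal N(0,V)$. ∎

### B.6 Proof of Theorem 2

The expansion of $\widehat{\mathrm{SE}}_k^2$ is Lemma 5. By the conditional limit just proved, the coverage probability equals

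$$\mathbb E\Big[2\Phi\Big(\epsilon_\alpha\sqrt{\frac{V/T+R_k/N}{V/T+R/N}}\Big)-1\Big]+o(1).\tag{B.17}$$

Part 2 follows because $R_k$ and $R$ are $O_P(1)$.

For part 1, the case $k=\infty$ is immediate. For finite $k$, write $a=\bar a+\xi$ for the decomposition of the fully trained weights. By Lemma 1(a),

$$|(I-M_k)\xi|^2\le\frac n{2\gamma k}\,\xi'\mathbf K^{-1}\xi\le\frac{Cn}{kh}\sum_j\kappa_j\xi_j^2.$$

The last sum is $O_P(\Lambda/N)$ by (B.15) and (B.7). If $k\ge n^{1+1/d+\varepsilon}$, this bound and (B.14) give $N|a-a^k|^2=o_P(1)$. Thus $R_k=R+o_P(1)$, and (B.17) tends to $1-\alpha$.

For part 3, we may assume $\varepsilon<1/d$. Let $Q$ be the dyadic cube of side $\ell\asymp n^{-1/d+\varepsilon/2}$ containing $x$. On $\mathcal A$ it holds at least $n\ell^d/\Lambda$ training points. Let $v$ be the uniform probability vector on these points.

The function $\sum_j\lambda_j(x)K(\cdot,x_j)$ is the projection of $K(\cdot,x)$ onto the span of the $K(\cdot,x_j)$. Hence, by (S1),

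$$(\lambda(x)-v)'\mathbf K(\lambda(x)-v)\le\Big\|K(\cdot,x)-\sum_jv_jK(\cdot,x_j)\Big\|^2\le C\ell.$$

Since $M_k^2\preceq I$ and $M_k^2\preceq\gamma k\mathbf K/n$,

$$\sup_x|M_k\lambda(x)|^2\le\frac{\Lambda}{n\ell^d}+\frac{Ck\ell}{n}\to0.$$

By (B.14) and the first inequality of (B.15), $R_k=o_P(1)$. When $N=O(T)$, the ratio inside (B.17) equals $V/(V+RT/N)+o_P(1)$. It is bounded away from one in probability, so the limit superior of the coverage is below $1-\alpha$. ∎
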